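\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\WFR}{\operatorname{WFR}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\rin}{r_{\mathrm{in}}}

\title[SRNF Distance and the Isoperimetric Deficit]{The Square Root Normal Field Distance and the Isoperimetric Deficit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which geometric quantity is measured by the square root normal field (SRNF) distance to a convex surface, and show that it is an isoperimetric deficit. If a closed surface encloses the same volume as a convex body $K$, then its Wulff deficit is at least $r/2$ times its squared SRNF distance to $\partial K$, where $r$ is the radius of the largest ball that rolls freely in $K$. This constant is the best possible for every $K$. We also prove a reverse inequality for convex surfaces, characterize the bodies for which the two quantities are comparable, and find the optimal exponent for arbitrary bodies. The estimates hold in every dimension for the Wasserstein-Fisher-Rao distance between area measures.
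\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This article links elastic shape analysis with the stability theory of isoperimetric inequalities. Each field has its own way of saying that a closed surface is almost round. In the first, one asks for a parametrization whose square root normal field (SRNF) is close to that of a sphere. In the second, one asks that the area be almost minimal for the enclosed volume. We determine how the two notions are related, both for the sphere and for an arbitrary convex reference shape. We begin with what is known on either side.

\subsection*{Background:}
The SRNF distance of Jermyn, Kurtek, Klassen and Srivastava \cite{JKKS} is the $L^2$-distance between weighted normal fields, minimized over reparametrizations. Klassen and Michor \cite{KM} showed that it vanishes on some pairs of distinct closed surfaces. Bauer, Hartman and Klassen \cite{BHK} explained this degeneracy: for piecewise linear surfaces the SRNF distance equals the Wasserstein-Fisher-Rao (WFR) distance \cite{CPSV,LMS} between the area measures, so a closed surface is at distance zero from the convex surface that solves its Minkowski problem. The identity was extended to Lipschitz surfaces in \cite{HBK}, and an analogue for convex loops is studied in \cite{CI}. These results describe what the distance ignores. They do not say which geometric quantity its value reflects.

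Among sets of a given volume, a convex body $K$ minimizes the surface energy whose integrand is the support function of $K$. The excess energy of a competitor is its Wulff deficit; for a ball this is the isoperimetric deficit. The deficit controls the squared volume of the symmetric difference \cite{FuMP,FiMP}. For the ball, Fusco and Julin \cite{FJ}, building on Fuglede \cite{Fug}, showed that it also controls the squared $L^2$-oscillation of the normal, with a non-explicit dimensional constant; see \cite{HL} for a recent approach by calibrations. The work closest to ours is Neumayer's anisotropic version \cite{Neu}. When normals are matched by radial projection and compared in the Euclidean norm, she obtains a quadratic estimate for elliptic $C^2$ integrands, again with a non-explicit constant, and shows that no power estimate of this kind holds for all $K$.

Distances between area measures appear in the stability theory of the Minkowski problem \cite{HS,AM,BMR}. There the estimates go in the other direction: a weak distance between the measures bounds the deficit, and through it the distance between the bodies.

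\subsection*{Contributions:}
Let $f$ be a closed Lipschitz surface in $\R^3$, possibly self-intersecting, that encloses the same volume as the convex body $K$. Write $d(f,K)$ for its SRNF distance to $\partial K$ and $\Delta_K(f)$ for its Wulff deficit. Let $r(K)$ be the radius of the largest ball that rolls freely in $K$, and $R(K)$ the radius of the smallest ball in which $K$ slides freely. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:intro}
\frac{r(K)}2\,d(f,K)^2\le\Delta_K(f),\qquad\text{and}\qquad \Delta_K(f)\le14\,R(K)\,d(f,K)^2\quad\text{if $f$ is convex.}
\end{equation}
The constant $r(K)/2$ is optimal for each individual $K$, with no regularity assumption. On convex surfaces, $\Delta_K$ and $d^2$ are comparable if and only if $r(K)>0$ and $R(K)<\infty$. For every $K$, including polytopes, we have $d^2=O(\sqrt{\Delta_K})$ as $\Delta_K\to0$, and the cube shows that this exponent is optimal.

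Thus, once radial projection is replaced by optimization over reparametrizations, one obtains the exact stability constant and an estimate valid for all $K$. Since the SRNF does not record position, our results do not imply those of \cite{FJ,Neu}.

The estimates are proved in Section~\ref{sec:WFR} for measures on $S^{n-1}$; the constant $r(K)/2$ is the same in all dimensions. We identify the dual variables of the WFR distance with convex bodies $L$. If $K=K_0+rB$, with $B$ the unit ball, we test the Wulff inequality with the body $K_0+rL$. In Section~\ref{sec:SRNF} we pass from measures to surfaces and discuss the sphere and the cube.

\section{The Wulff deficit and the Wasserstein-Fisher-Rao distance}\label{sec:WFR}
In this section $n\ge2$, and a measure is a finite nonnegative Borel measure on $S^{n-1}$. After collecting the necessary tools, we bound the deficit from below and from above, and then examine the constants.

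\subsection{The Wasserstein-Fisher-Rao distance}
We use the normalization of \cite{BHK}.

\begin{definition}[Wasserstein-Fisher-Rao distance]
A \emph{semi-coupling} of $\mu$ and $\nu$ is a pair $(\gamma_0,\gamma_1)$ of measures on $S^{n-1}\times S^{n-1}$ such that $\gamma_0$ has first marginal $\mu$ and $\gamma_1$ has second marginal $\nu$. Writing $\gamma=\gamma_0+\gamma_1$, we set
\[
\WFR(\mu,\nu)^2=\inf_{(\gamma_0,\gamma_1)}\int\Big|\sqrt{\tfrac{d\gamma_0}{d\gamma}}\,u-\sqrt{\tfrac{d\gamma_1}{d\gamma}}\,v\Big|^2d\gamma(u,v).
\]
\end{definition}

Directly from the definition, $\WFR(c\mu,\mu)\le|\sqrt c-1|\,\mu(S^{n-1})^{1/2}$, and adding the same measure to $\mu$ and $\nu$ does not increase their distance.

\begin{theorem}[{\cite[\S5]{CPSV}, \cite[\S\S6--7]{LMS}}]\label{thm:dual}
$\WFR$ is a metric that metrizes weak convergence. Moreover,
\[
\WFR(\mu,\nu)^2=\sup\Big\{\int(1-F)\,d\mu+\int(1-G)\,d\nu\Big\},
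\]
where the supremum is over continuous $F,G>0$ with $F(u)G(v)\ge(u\cdot v)_+^2$ for all $u,v\in S^{n-1}$.
\end{theorem}

A \emph{convex body} is a compact convex set with interior points. We write $h_L(u)=\max_{x\in L}x\cdot u$ for the support function, defined on all of $\R^n$. If $0\in\operatorname{int}L$, we write $\rho_L(v)=\max\{s:sv\in L\}$ for the radial function.

\begin{lemma}\label{lem:bodies}
Taking the supremum over convex bodies $L$ with $0\in\operatorname{int}L$, we have
\[
\WFR(\mu,\nu)^2=\sup_L\Big\{\int(1-h_L^2)\,d\mu+\int(1-\rho_L^{-2})\,d\nu\Big\}.
\]
\end{lemma}
\begin{proof}
The pair $(h_L^2,\rho_L^{-2})$ is admissible in Theorem~\ref{thm:dual}. Conversely, given an admissible pair $(F,G)$, put $L=\{x:x\cdot u\le\sqrt{F(u)}\text{ for all }u\}$. Then $h_L^2\le F$. Also $v/\sqrt{G(v)}\in L$, so $\rho_L^{-2}\le G$.
\end{proof}

\begin{remark}
The use of support and radial functions as dual potentials on the sphere is due to Oliker \cite{Oli}, for the balanced cost $-\log(u\cdot v)$. Kolesnikov \cite{Kol} proved a transport-entropy inequality for that cost, and its role in unbalanced transport is discussed in \cite{GGV}.
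\end{remark}

Let $\dist$ denote angular distance and $D(u,t)$ the open cap with center $u$ and radius $t$.

\begin{lemma}\label{lem:gap}
\textup{(i)} If $U\subsetneq S^{n-1}$ is open and $\mu(U)=0$, then
\[
\WFR(\mu,\nu)^2\ge\int_U\sin^2\big(\dist(v,U^c)\wedge\tfrac\pi2\big)\,d\nu(v).
\]
\textup{(ii)} If $\mu(\{u\})\ge a$ and $\nu(D(u,t))\le a/16$ with $t\le\pi/2$, then $\WFR(\mu,\nu)^2\ge\frac a5\sin^2t$.
\end{lemma}
\begin{proof}
For $\alpha,\beta\ge0$ we have $|\alpha u-\beta v|\ge\max(\alpha,\beta)\sin(\dist(u,v)\wedge\frac\pi2)$. This gives (i), since $\gamma_0$ vanishes on $U\times S^{n-1}$. For (ii), put $D=D(u,t)$. If $\gamma_0(\{u\}\times D^c)\ge a/2$, the cost is at least $\frac a2\sin^2t$. Otherwise $\gamma_0(\{u\}\times D)\ge a/2$, while $\gamma_1(\{u\}\times D)\le a/16$. By the triangle inequality in $L^2(\gamma)$, the cost is then at least $(\sqrt{a/2}-\sqrt a/4)^2\ge a/5$.
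\end{proof}

\subsection{Area measures and the Wulff deficit}
The facts recalled here can be found in \cite{Sch}. The area measure $S_E$ of a convex body $E$ is the image of the surface measure of $\partial E$ under the outer normal. It satisfies $\int u\,dS_E=0$ and $\int h_E\,dS_E=n|E|$, where $|E|$ is the volume, and it determines $E$ up to translation. Minkowski's inequality reads
\begin{equation}\label{eq:mink}
\int h_L\,dS_E\ge n|E|^{1-1/n}|L|^{1/n}.
\end{equation}

A nonempty compact convex set $C$ has area measures $S_0(C),\dots,S_{n-1}(C)=S_C$. Let $s\ge0$ be a bounded Borel function on the sphere. Consider the points $x+tu$, where $u$ is an outer unit normal of $C$ at $x$ and $0<t\le s(u)$. By the local Steiner formula they form a set of volume
\begin{equation}\label{eq:steiner}
\frac1n\sum_{j=0}^{n-1}\binom nj\int s^{n-j}\,dS_j(C).
\end{equation}
Furthermore,
\begin{equation}\label{eq:parallel}
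S_k(C+rB)=\sum_{j=0}^k\binom kj r^{k-j}S_j(C).
\end{equation}

\begin{definition}[Wulff deficit]\label{def:deficit}
A measure $\mu$ \emph{encloses volume $V$} if $\int h_L\,d\mu\ge nV^{1-1/n}|L|^{1/n}$ for all convex bodies $L$. If $K$ is a convex body and $\mu$ encloses volume $|K|$, we put
\[
\Delta_K(\mu)=\int h_K\,d\mu-n|K|\ \ge0.
\]
\end{definition}

By \eqref{eq:mink}, $S_E$ encloses every volume $V\le|E|$.

\begin{definition}[Rolling radii]
We let $r(K)$ be the largest $r\ge0$ such that $K=K_0+rB$ for some compact convex set $K_0$. We let $R(K)$ be the smallest $R$ such that $K+K'=RB$ for some compact convex set $K'$, and $R(K)=\infty$ if there is no such $R$.
\end{definition}

For a smooth body of positive curvature, these are the smallest and the largest principal radius of curvature.

\subsection{A lower bound for the deficit}
\begin{theorem}\label{thm:lower}
If $K$ is a convex body and $\mu$ encloses volume $|K|$, then
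\[
r(K)\,\WFR(\mu,S_K)^2\le2\,\Delta_K(\mu).
\]
\end{theorem}

The proof rests on an estimate for the volume obtained when the rolling ball is exchanged for another body.

\begin{lemma}\label{lem:exchange}
Let $K=K_0+rB$ with $r>0$, and let $L$ be a convex body with $0\in\operatorname{int}L$. Then
\[
\log\frac{|K_0+rL|}{|K|}\ge\frac r{|K|}\int\log\rho_L\,dS_K.
\]
\end{lemma}
\begin{proof}
Put $m_j=\frac1n\binom nj r^{n-j}S_j(K_0)$ for $0\le j\le n-1$. The body $K_0+rL$ contains all points $x+tu$ with $x\in K_0$ and $0\le t\le r\rho_L(u)$. Hence \eqref{eq:steiner} gives
\[
|K_0+rL|\ge|K_0|+\sum_j\int\rho_L^{n-j}\,dm_j,\qquad |K|=|K_0|+\sum_jm_j(S^{n-1}).
\]
Thus $|K_0+rL|/|K|$ is at least a weighted average of the constant $1$ and the functions $\rho_L^{n-j}$. By Jensen's inequality its logarithm is at least $|K|^{-1}\sum_j(n-j)\int\log\rho_L\,dm_j$. Finally, $\sum_j(n-j)m_j=rS_K$ by \eqref{eq:parallel}.
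\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $r=r(K)>0$. Write $K=K_0+rB$ and let $L$ be as in the lemma. Since $\mu$ encloses volume $|K|$,
\[
\int h_{K_0+rL}\,d\mu\ge n|K|\exp\Big(\frac r{n|K|}\int\log\rho_L\,dS_K\Big)\ge n|K|+r\int\log\rho_L\,dS_K.
\]
On the sphere $h_{K_0+rL}=h_K-r(1-h_L)$, so
\[
\frac{\Delta_K(\mu)}r\ge\int(1-h_L)\,d\mu+\int\log\rho_L\,dS_K.
\]
Now $1-h\ge\frac12(1-h^2)$ and $\log\rho\ge\frac12(1-\rho^{-2})$. Taking the supremum over $L$ and using Lemma~\ref{lem:bodies} completes the proof.
\end{proof}

Theorem~\ref{thm:lower} gives no information when $r(K)=0$. Applied to rounded copies of $K$, however, it yields an estimate for every body.

\begin{theorem}\label{thm:general}
Let $K$ be a convex body with surface area $P$ and inradius $\rin$, and put $\beta=n(n-1)P/\rin$. If $\mu$ encloses volume $|K|$, then
\[
\WFR(\mu,S_K)^2\le8\sqrt{2\beta\,\Delta_K(\mu)}+\frac{4\Delta_K(\mu)}{\rin}.
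\]
\end{theorem}
\begin{proof}
Assume $\rin B\subset K$. For $0<r\le\rin$ put $K_{-r}=\{x:x+rB\subset K\}$ and $K_r=K_{-r}+rB\subset K$. The coarea formula and the monotonicity of surface area give $|K|-|K_{-r}|\le rP$. Since $K_{-r}\supset(1-r/\rin)K$, formula \eqref{eq:steiner} gives $|K_r|-|K_{-r}|\ge r(1-r/\rin)^{n-1}P$. Hence $n(|K|-|K_r|)\le\beta r^2$.

Write $\Delta=\Delta_K(\mu)$. Both $\mu$ and $S_K$ enclose volume $|K_r|$, and $h_{K_r}\le h_K$. Theorem~\ref{thm:lower} therefore gives
\[
r\WFR(\mu,S_{K_r})^2\le2(\Delta+\beta r^2),\qquad r\WFR(S_K,S_{K_r})^2\le2\beta r^2.
\]
By the triangle inequality, $\WFR(\mu,S_K)^2\le4\Delta/r+8\beta r$. Choose $r=\min(\rin,\sqrt{\Delta/(2\beta)})$, or let $r\to0$ if $\Delta=0$.
\end{proof}

\subsection{An upper bound for convex bodies}
\begin{theorem}\label{thm:upper}
Let $K$ and $E$ be convex bodies of equal volume, with $R(K)<\infty$. Then
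\[
\Delta_K(S_E)\le7(n-1)\,R(K)\,\WFR(S_E,S_K)^2.
\]
\end{theorem}

We will build dual potentials from the difference of the two support functions. The next lemma controls the resulting error term. Below, $\nabla\phi$ is the Euclidean gradient of a $1$-homogeneous function, so $\nabla\phi(v)\cdot v=\phi(v)$.

\begin{lemma}\label{lem:reilly}
Let $K$ and $E$ be smooth bodies of positive curvature and volume $V$, and let $R\ge R(K)$. Put $\lambda=\frac1{nV}\int h_E\,dS_K\ge1$ and $\phi=h_E-\lambda h_K$. If $\int\nabla\phi\,dS_K=0$, then
\[
\int|\nabla\phi|^2\,dS_K\le4(n-1)\lambda R\cdot nV(\lambda-1).
\]
\end{lemma}

\begin{remark}
The idea of estimating the second variation of volume with Reilly's formula and a Neumann problem is due to Kolesnikov and Milman \cite{KoM1,KoM2}. We combine it with the following theorem of Xia and Xiong \cite[Theorem 2]{XX}: if the principal curvatures of a smooth body $K$ are at least $1/R$, then its first nonzero Steklov eigenvalue is at least $1/R$. Equivalently, $\int_{\partial K}z^2\le R\int_K|\nabla z|^2$ for all smooth $z$ with $\int_{\partial K}z=0$.
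\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:reilly}]
Let $\nu$, $\II$ and $H=\operatorname{tr}\II$ be the outer normal, second fundamental form and mean curvature of $\partial K$. Decompose $(\nabla\phi)\circ\nu=\psi\nu+\xi$, where $\psi=\phi\circ\nu$ and $\xi$ is tangential. The tangential gradient of $\psi$ is $\nabla_T\psi=\II\,\xi$. Let $\mathsf V$ denote the mixed volume, extended linearly to differences of support functions. The second variation formula for volume (see \cite{Col}) is
\[
Q:=\int_{\partial K}\big(\II(\xi,\xi)-H\psi^2\big)=-n(n-1)\,\mathsf V(\phi,\phi,K,\dots,K).
\]
We have $\mathsf V(E,K,\dots,K)=\lambda V$, and the Alexandrov-Fenchel inequalities give $\mathsf V(E,E,K,\dots,K)\ge V$. Expanding the mixed volume, we find
\begin{equation}\label{eq:Q}
Q\le n(n-1)V(\lambda^2-1)\le2(n-1)\lambda\cdot nV(\lambda-1).
\end{equation}

As $\int_{\partial K}\psi=0$, there is a harmonic function $w$ on $K$ with $\partial_\nu w=\psi$. Reilly's formula \cite{Rei} states that
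\[
-\int_K|D^2w|^2=\int_{\partial K}\big(H\psi^2+\II(\nabla_Tw,\nabla_Tw)-2\nabla_T\psi\cdot\nabla_Tw\big).
\]
Consequently
\[
Q=\int_K|D^2w|^2+\int_{\partial K}\II(\xi-\nabla_Tw,\xi-\nabla_Tw).
\]
Note that $\xi-\nabla_Tw=(\nabla\phi)\circ\nu-\nabla w$ and $\II\ge1/R$. Let $c$ be the mean of $\nabla w$ over $\partial K$. Applying the Steklov bound to the components of $\nabla w-c$, we obtain
\[
RQ\ge\int_{\partial K}\big(|\nabla w-c|^2+|(\nabla\phi)\circ\nu-\nabla w|^2\big)\ge\frac12\int|\nabla\phi-c|^2\,dS_K\ge\frac12\int|\nabla\phi|^2\,dS_K.
\]
Together with \eqref{eq:Q} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=R(K)$. Averaging $h_K$ against a smooth approximate identity on $SO(n)$, and then taking a convex combination with the constant $R$, approximates $K$ by smooth summands of $RB$ with positive curvature. Both $\Delta_K(S_E)$ and $\WFR(S_E,S_K)$ are continuous under Hausdorff convergence. We may therefore assume that $K$ and $E$ are smooth, positively curved and of equal volume $V$, and that $K+K'=RB$.

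Translate $K$ and $E$ so that $\int\nabla h_K\,dS_K=\int\nabla h_E\,dS_K=0$. Since $\nabla h_{K'}(u)=Ru-\nabla h_K(u)$, also $\int\nabla h_{K'}\,dS_K=0$. The gradient of a support function takes values in the corresponding set, so the origin lies in $E$ and in $K'$. Let $\lambda$ and $\phi$ be as in Lemma~\ref{lem:reilly}, and define
\[
\kappa=\frac1{7(n-1)},\qquad y(v)=\frac\kappa{\lambda R}\nabla\phi(v),\qquad F=1+\frac\kappa{\lambda R}\phi,\qquad G(v)=1-y(v)\cdot v+\frac53|y(v)|^2.
\]

\begin{claim}
The pair $(F,G)$ is admissible in Theorem~\ref{thm:dual}.
\end{claim}

\noindent\textit{Proof of Claim:} Clearly $G>0$. On the sphere $F=1-\kappa+\frac\kappa{\lambda R}h_C$, where $C=E+\lambda K'$ contains the origin. Hence $F\ge1-\kappa$. Fix $u,v$ with $t=u\cdot v>0$, and put
\[
y=y(v),\qquad\alpha=y\cdot u,\qquad\eta=1-\kappa+\kappa t,\qquad b=t/\eta\in(0,1].
\]
From $h_C(u)\ge\nabla h_C(v)\cdot u$ we get $F(u)\ge\eta+\alpha$. Therefore
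\[
\frac1{F(u)}\le\frac1{\max(1-\kappa,\eta+\alpha)}\le\frac1\eta-\frac\alpha{\eta^2}+\frac{\alpha^2}{(1-\kappa)\eta^2}.
\]
For $\alpha\ge1-\kappa-\eta$, the last step follows from the identity $\frac1{\eta+\alpha}=\frac1\eta-\frac\alpha{\eta^2}+\frac{\alpha^2}{\eta^2(\eta+\alpha)}$. It persists for smaller $\alpha$ because the right side is decreasing on $\alpha\le0$. Multiplying by $t^2$ and using $1/(1-\kappa)\le7/6$, we find
\begin{align*}
\frac{t^2}{F(u)}&\le bt-y\cdot v+y\cdot(v-b^2u)+\tfrac76|y|^2\\
&\le bt+\tfrac12|v-b^2u|^2-y\cdot v+\tfrac53|y|^2.
\end{align*}
This is at most $G(v)$, because
\[
2(1-bt)-|v-b^2u|^2=(1-b)(1+b+b^2+b^3-2bt)\ge0.
\]
The claim follows.

Write $\Delta=\Delta_K(S_E)$. We have $\int\phi\,dS_K=0$ and $-\int\phi\,dS_E=\lambda\Delta+nV(\lambda-1)$. By Theorem~\ref{thm:dual} and Lemma~\ref{lem:reilly},
\begin{align*}
\WFR(S_E,S_K)^2&\ge\frac\kappa{\lambda R}\big(\lambda\Delta+nV(\lambda-1)\big)-\frac{5\kappa^2}{3\lambda^2R^2}\int|\nabla\phi|^2\,dS_K\\
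&\ge\frac\kappa R\Delta+\frac\kappa{\lambda R}\,nV(\lambda-1)\Big(1-\frac{20}{21}\Big)\ \ge\ \frac\kappa R\Delta.\qedhere
\end{align*}
\end{proof}

\subsection{Optimality of the constants}
Fix a convex body $K$ and write $h=h_K$. For a convex body $E$ that is not homothetic to $K$, let $\hat E$ be its dilate of volume $|K|$, and put
\[
\Lambda(E)=\frac{\Delta_K(S_{\hat E})}{\WFR(S_{\hat E},S_K)^2}.
\]

\begin{theorem}\label{thm:optimal}
For every convex body $K$ we have $\inf_E\Lambda(E)=r(K)/2$. If $r(K)>0$, then also $\sup_E\Lambda(E)\ge R(K)/2$.
\end{theorem}

The competitors will be modifications of $K$ near a single normal direction $u_0$. For $p\in u_0^\perp$, $t>0$ and a convex body $C$, put
\[
J_t(p)=|u_0+tp|,\qquad v_t(p)=\frac{u_0+tp}{J_t(p)},\qquad g_t^C(p)=t^{-2}h_C(u_0+tp).
\]
The Monge-Amp\`ere measure of a convex function is $\MA(g)(Z)=|\partial g(Z)|$. It is weakly continuous under locally uniform convergence of $g$. The set $t\,\partial g_t^C(p)$ is the projection to $u_0^\perp$ of the face of $C$ with normal $v_t(p)$. Hence, on the open hemisphere centered at $u_0$,
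\begin{equation}\label{eq:MA}
S_C=t^{n-1}(v_t)_\#\big(J_t\,\MA(g_t^C)\big).
\end{equation}

Call $u_0$ \emph{regular} if $h$ has a second-order Taylor expansion there. By Alexandrov's theorem, almost every direction is regular. At such a direction we translate $K$ so that $\nabla h(u_0)=0$. Then, in suitable orthonormal coordinates,
\[
g_t:=g_t^K\longrightarrow g(p)=\frac12\sum_{i=1}^{n-1}r_ip_i^2\qquad\text{locally uniformly as }t\to0.
\]
The numbers $r_i\ge r(K)$ are the principal radii at $u_0$; we do not order them. We treat separately the cases in which all of them are positive and in which one vanishes.

\begin{lemma}\label{lem:ridge}
If all principal radii at a regular direction are positive, then each $r_i/2$ is a limit of values of $\Lambda$.
\end{lemma}
\begin{proof}
It suffices to treat $i=1$. Write $p=(p_1,p')$, fix $N$ with $N^2>r_1/\min_ir_i$, and put
\[
\omega(p)=1-p_1^2-|p'|^2/N^2,\qquad\Omega=\{\omega>0\},\qquad U_t=v_t(\Omega).
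\]
We discard the supporting half-spaces of $K$ with normals in $U_t$:
\[
E_t=\{z:z\cdot v\le h(v)\text{ for all }v\in S^{n-1}\setminus U_t\}.
\]
For small $t$ this is a convex body containing $K$, its support function equals $h$ outside $U_t$, and $S_{E_t}(U_t)=0$; see \cite[\S7.5]{Sch}.

\smallskip\noindent\textbf{Step 1 (The limit shape).}
We show that $\tilde g_t:=g_t^{E_t}$ converges to $\tilde g=g+\frac{r_1}2\omega_+$. The function $\tilde g$ is a maximum of two convex quadratics, and it is constant along the chords of $\Omega$ parallel to $e_1$. Since $\tilde g_t=g_t$ outside $\Omega$, convexity along these chords gives $\limsup\tilde g_t\le\tilde g$.

Now fix $p_0\in\Omega$ and $0<\epsilon<(\tilde g-g)(p_0)$. Let $\ell+\epsilon$ be the affine function tangent to $\tilde g$ at $p_0$. For small $t$ we have $\ell<g_t$ on $\partial\Omega$ and $\ell(p_0)>g_t(p_0)$. Choose $z\in\R^n$ with $z\cdot(u_0+tp)=t^2\ell(p)$ for all $p$. The set of unit vectors with $z\cdot v>h(v)$ is spherically convex, hence connected. It meets $U_t$ and misses $\partial U_t$, so it lies in $U_t$. Thus $z\in E_t$, and $\tilde g_t(p_0)\ge\tilde g(p_0)-\epsilon$. This proves pointwise convergence, which is locally uniform by convexity.

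\smallskip\noindent\textbf{Step 2 (The deficit).}
Put $\theta=r_1\cdots r_{n-1}$. We differentiate the volume of $(1-s)K+sE_t$ in $s$ and use \eqref{eq:MA}:
\begin{align*}
t^{-n-1}(|E_t|-|K|)&=\int_0^1\!\!\int(\tilde g_t-g_t)\,d\MA\big((1-s)g_t+s\tilde g_t\big)\,ds\\
&\longrightarrow\int_0^1\!\!\int_\Omega\frac{r_1}2\,\omega\cdot(1-s)r_1\prod_{i\ge2}\Big(r_i-\frac{sr_1}{N^2}\Big)\,dp\,ds.
\end{align*}
Since $\int h\,dS_{E_t}=n|E_t|$, we have
\[
\Delta_K(S_{\hat E_t})=n|K|^{1-1/n}|E_t|^{1/n}-n|K|=(1+o(1))(|E_t|-|K|).
\]
Let $I=\int_{\R^{n-2}}(1-|\zeta|^2)_+^{3/2}\,d\zeta$, with $I=1$ if $n=2$. Then $\int_\Omega\omega=\frac43N^{n-2}I$, and so
\begin{equation}\label{eq:deflimit}
\lim_{t\to0}t^{-n-1}\Delta_K(S_{\hat E_t})=\frac{r_1}3\,\theta N^{n-2}I\,\big(1+O(N^{-2})\big).
\end{equation}

\smallskip\noindent\textbf{Step 3 (The distance).}
Let $m_t,\tilde m_t,m,\tilde m$ be the restrictions to $\overline\Omega$ of the Monge-Amp\`ere measures of $g_t,\tilde g_t,g,\tilde g$. Then $m=\theta\,dp$ on $\Omega$, and $m_t\to m$ weakly. Since $\tilde m_t-m_t=\MA(\tilde g_t)-\MA(g_t)$, also $\tilde m_t\to\tilde m$. The measures $S_{E_t}$ and $S_K$ agree outside $\overline{U_t}$, and both integrate $v\cdot u_0$ to zero. By \eqref{eq:MA}, $m_t$ and $\tilde m_t$ therefore have equal mass.

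A coupling $\pi$ of $\tilde m_t$ and $m_t$, weighted by $t^{n-1}J_t$ in each variable in turn, gives a semi-coupling of the restrictions of $S_{E_t}$ and $S_K$ to $\overline{U_t}$. Its cost is $t^{n+1}(\int|p-q|^2d\pi+o(1))$. Replacing $E_t$ by $\hat E_t$ changes the distance by $O(t^{n+1})$, which is negligible. Using Lemma~\ref{lem:gap}(i) for the lower bound, we conclude that every limit point of $t^{-n-1}\WFR(S_{\hat E_t},S_K)^2$ lies between
\begin{equation}\label{eq:between}
\theta\int_\Omega\min_{q\in\partial\Omega}|p-q|^2\,dp\qquad\text{and}\qquad\theta\int_\Omega|p-q(p)|^2\,dp,
\end{equation}
where $q(\cdot)$ is any map that pushes $m$ forward to $\tilde m$.

Such a map is defined almost everywhere by $\nabla g(p)\in\partial\tilde g(q)$. For $p\in\Omega$ with $p_1\ne0$, this forces $q\in\partial\Omega$ and, for some $\tau\in[0,1]$,
\[
p_1=(1-\tau)q_1,\qquad p_i=\Big(1-\frac{\tau r_1}{r_iN^2}\Big)q_i\quad(i\ge2).
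\]
Substitute $p'=N\zeta$ and let $N\to\infty$. Both integrands in \eqref{eq:between} converge boundedly to $(\sqrt{1-|\zeta|^2}-|p_1|)^2$. Both expressions are thus $\frac23\theta N^{n-2}I\,(1+o(1))$. Comparing with \eqref{eq:deflimit}, we see that $\Lambda(E_t)$ approaches $r_1/2$ as first $t\to0$ and then $N\to\infty$.
\end{proof}

In the remaining case we remove a cap. For a unit vector $u$, let $E_{u,s}=K\cap\{x\cdot u\le h(u)-s\}$, and let $a_u(s)$ be the area of the new face. Then $\int h\,dS_{E_{u,s}}=n|E_{u,s}|+s\,a_u(s)$. After rescaling, this gives
\begin{equation}\label{eq:cut}
\Delta_K(S_{\hat E_{u,s}})\le2s\,a_u(s),\qquad S_{\hat E_{u,s}}(\{u\})\ge a_u(s)>0
\end{equation}
for all sufficiently small $s>0$, uniformly in $u$.

\begin{lemma}\label{lem:cut}
If a principal radius vanishes at some regular direction, then $\inf\Lambda=0$.
\end{lemma}
\begin{proof}
We use two properties of caps. First, $a_u(\lambda s)\le\lambda^{n-1}a_u(s)$ for $\lambda\ge1$, as one sees by contracting toward a point of $K$ with normal $u$. Second, for small $s$, the part of $\partial K$ where $x\cdot u\ge h(u)-s$ has area at most $C_Ka_u(s)$. Indeed, it is the image of the new face under radial projection from the center of an inscribed ball, and the Lipschitz constant of this projection is bounded in terms of $K$.

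Suppose $r_1=0$. Put $C=2\max_ir_i+1$, fix $\epsilon\in(0,1)$, and choose an integer $N\ge16C_K(C/\epsilon)^{n-1}$. For $1\le k\le N$ let $u_k=v_t(3ke_1)$ and $D_k=D(u_k,t)$. For small $t$ these caps are disjoint, and each $v\in D_k$ has the form $v_t(p)$ with $|p-3ke_1|\le2$.

Let $x\in\partial K$ have such a normal $v$. Subgradients of $g_t$ converge locally uniformly to $\nabla g$, and $g$ does not depend on $p_1$. Hence, for all $j$ and small $t$,
\[
h(u_j)-x\cdot u_j=t^2\big(g(3je_1-p)+o(1)\big)\le Ct^2.
\]
Choose $j$ with $S_K(D_j)$ minimal and put $u=u_j$. The two properties above give
\[
N\,S_K(D_j)\le C_K\,a_u(Ct^2)\le C_K(C/\epsilon)^{n-1}a_u(\epsilon t^2).
\]
Thus $S_K(D(u,t))\le a_u(\epsilon t^2)/16$. By \eqref{eq:cut} and Lemma~\ref{lem:gap}(ii), $\Lambda(E_{u,\epsilon t^2})\le10\epsilon t^2/\sin^2t$. Let $t\to0$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
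The distributional Hessian $D^2h$ on $\R^n\setminus\{0\}$ is a positive semidefinite matrix-valued measure. Its absolutely continuous part vanishes in the radial direction and has eigenvalues $r_i/|x|$ on $x^\perp$.

\smallskip\noindent\textbf{Part 1 (The infimum).}
Let $c>r(K)$. If all principal radii were at least $c$ almost everywhere, then $h-c|\cdot|$ would be convex, hence a support function, contradicting the definition of $r(K)$. So some regular direction has a radius smaller than $c$. Lemma~\ref{lem:ridge} or Lemma~\ref{lem:cut} then gives $\inf\Lambda<c/2$. The opposite inequality is Theorem~\ref{thm:lower}.

\smallskip\noindent\textbf{Part 2 (The supremum).}
Let $r=r(K)>0$. We may assume that $\Lambda^*=\sup\Lambda$ is finite. By Lemma~\ref{lem:ridge}, all principal radii are at most $2\Lambda^*$. It suffices to show that $D^2h$ has no singular part, for then $2\Lambda^*|\cdot|-h$ is convex and $R(K)\le2\Lambda^*$.

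Let $X$ be a skew-symmetric matrix. The area measure of $e^{tX}K$ is $(e^{tX})_\#S_K$, which is at distance $O(t)$ from $S_K$. Its deficit $\int(h(e^{tX}u)-h(u))\,dS_K$ is therefore $O(t^2)$. Summing over a basis of skew-symmetric matrices and over both signs of $t$, we obtain $\int\delta_t\,dS_K=O(t^2)$, where
\[
\delta_t(u)=\sum_X\big(h(u+tXu)+h(u-tXu)-2h(u)\big)\ge0.
\]
By Fatou's lemma, for $S_K$-almost every $u$ there is a sequence $t\to0$ along which $\delta_t(u)=O(t^2)$.

Fix such a $u$ and some $x\in\partial h(u)$. The convex function $v\mapsto h(v)-x\cdot v$ is nonnegative, and it is at most $\delta_t(u)$ at the points $u\pm tXu$. The vectors $Xu$ span $u^\perp$, so the same bound holds on a ball of radius $ct$ around $u$ in $u+u^\perp$, for some $c>0$. On the ball of half that radius, the subgradients of the restricted function are then $O(t)$. By \eqref{eq:MA}, $S_K(D(u,ct/4))=O(t^{n-1})$ along the sequence.

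Thus $S_K$ has finite lower density $S_K$-almost everywhere, and so it is absolutely continuous. By \eqref{eq:parallel} we have $S_K\ge r^{n-2}S_1(K)$, so $S_1(K)$ is absolutely continuous too. Finally, $(n-1)S_1(K)$ is the trace of $D^2h$ on the sphere. A positive semidefinite measure with absolutely continuous trace has no singular part.
\end{proof}

\section{The SRNF shape distance as an isoperimetric deficit}\label{sec:SRNF}
We now return to surfaces in $\R^3$, prove \eqref{eq:intro}, and work out two reference shapes.

\subsection{Closed surfaces and their area measures}
Let $M$ be a closed, connected, oriented Riemannian surface. Let $f:M\to\R^3$ be a Lipschitz map whose differential is injective almost everywhere, with unit normal $n_f$ and area factor $a_f$. Its SRNF, area measure and signed volume are
\[
q_f=\sqrt{a_f}\,n_f,\qquad\mu_f=(n_f)_\#(a_f\,dx),\qquad\Vol(f)=\frac13\int_Mf\cdot n_f\,a_f\,dx.
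\]
By \cite[Theorem 3.1]{HBK}, which extends the main theorem of \cite{BHK}, any two such maps satisfy
\[
\inf_\gamma\|q_{f_1}-q_{f_2\circ\gamma}\|_{L^2}=\WFR(\mu_{f_1},\mu_{f_2}),
\]
where $\gamma$ ranges over the orientation preserving bi-Lipschitz homeomorphisms of $M$. For a convex body $K\subset\R^3$ we set
\[
d(f,K)=\WFR(\mu_f,S_K),\qquad\Delta_K(f)=\int_Mh_K(n_f)\,a_f\,dx-3|K|.
\]
The boundary of $K$ has a bi-Lipschitz parametrization over $S^2$. So for $M=S^2$, the number $d(f,K)$ is the SRNF shape distance from $f$ to $\partial K$. For higher genus we take the formula as the definition of that distance. We call $f$ \emph{convex} if it is a bi-Lipschitz parametrization of the boundary of a convex body, with outward normal.

\subsection{The SRNF distance and the Wulff deficit}
\begin{theorem}\label{thm:main}
Let $K\subset\R^3$ be a convex body with surface area $P$ and inradius $\rin$, and consider closed Lipschitz surfaces $f$ with $|\Vol(f)|=|K|$.
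\begin{enumerate}
\item[(a)] We have $\frac12r(K)\,d(f,K)^2\le\Delta_K(f)$. For no $K$ can $\frac12r(K)$ be replaced by a larger number, even if $f$ is required to be convex.
\item[(b)] We have $d(f,K)^2\le28\sqrt{P\Delta_K(f)/\rin}+4\Delta_K(f)/\rin$.
\item[(c)] If $f$ is convex and $R(K)<\infty$, then $\Delta_K(f)\le14R(K)\,d(f,K)^2$.
\item[(d)] On convex surfaces, $\Delta_K(f)$ and $d(f,K)^2$ are bounded by constant multiples of each other if and only if $r(K)>0$ and $R(K)<\infty$.
\end{enumerate}
\end{theorem}

The only missing ingredient is the Wulff inequality for surfaces that may intersect themselves. We include the standard argument.

\begin{lemma}\label{lem:winding}
The measure $\mu_f$ encloses volume $|\Vol(f)|$.
\end{lemma}
\begin{proof}
Let $w$ be the winding number of $f$, that is, the degree of the map $(s,x)\mapsto sf(x)$ on $[0,1]\times M$. It is integer-valued, integrable and compactly supported. The area formula and Stokes' theorem give
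\[
\int_{\R^3}w\operatorname{div}Y=\int_MY(f)\cdot n_f\,a_f\,dx
\]
for all smooth vector fields $Y$. Hence $\int u\,d\mu_f=0$ and $\int w=\Vol(f)$. Moreover, $w$ has bounded variation, with $-Dw=f_\#(n_fa_f\,dx)$.

Let $L$ be a convex body. Translating $L$ does not change $\int h_L\,d\mu_f$, so we may assume $0\in\operatorname{int}L$. Since $h_L$ is sublinear, $\int h_L\,d\mu_f\ge\int h_L(-Dw)$. The Wulff inequality is \eqref{eq:mink} for sets of finite perimeter; see \cite{FiMP}. We apply it with $L$ to the sets $\{w\ge k\}$, and with $-L$ to the sets $\{w\le-k\}$. By the coarea formula,
\[
\int h_L(-Dw)\ge3|L|^{1/3}\sum_{k\ge1}\big(|\{w\ge k\}|^{2/3}+|\{w\le-k\}|^{2/3}\big)\ge3|L|^{1/3}\Big(\int|w|\Big)^{2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:winding}, the results of Section~\ref{sec:WFR} apply to $\mu_f$ with $n=3$. Part (a) follows from Theorems~\ref{thm:lower} and~\ref{thm:optimal}, part (b) from Theorem~\ref{thm:general}, and part (c) from Theorem~\ref{thm:upper}. The conditions in (d) are sufficient by (a) and (c), and necessary by Theorem~\ref{thm:optimal}.
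\end{proof}

\begin{remark}
The two-sided estimate also describes the distance for nonconvex surfaces. If $\Vol(f)\ne0$, then $\mu_f$ is centered and, by Lemma~\ref{lem:winding}, not concentrated on a great circle. So $\mu_f=S_E$ for a convex body $E$, the convex representative of $f$ considered in \cite{BHK}. Taking $L=E$ in Definition~\ref{def:deficit} shows that $\partial E$ encloses the largest volume among all surfaces at distance zero from $f$. If $K$ is scaled to this largest volume, both inequalities in \eqref{eq:intro} hold for $f$ itself.
\end{remark}

\subsection{The sphere and the cube}
For a round reference shape, the theorem involves only area and volume.

\begin{corollary}
Let $f$ have area $A$ and nonzero volume, and put $A_0=(36\pi\Vol(f)^2)^{1/3}$. Let $B_0$ and $B_1$ be balls with surface areas $A_0$ and $A_0^2/A$. Then
\[
d(f,B_0)^2\le2(A-A_0)\qquad\text{and}\qquad A\,d(f,B_1)^2\le A^2-A_0^2.
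\]
The constant $2$ is optimal. If $f$ is convex, then also $A-A_0\le14\,d(f,B_0)^2$.
\end{corollary}
\begin{proof}
The statements about $B_0$ are cases of Theorem~\ref{thm:main}. For $B_1$, put $A_1=A_0^2/A$, take $L$ as in Lemma~\ref{lem:bodies}, and let $\ell^3=|L|/|B|$. The Cauchy-Schwarz inequality and Lemma~\ref{lem:winding} give $\int h_L^2\,d\mu_f\ge A_1\ell^2$. The mean of $\rho_L^3$ over $S^2$ is $\ell^3$, so Jensen's inequality gives $\int\rho_L^{-2}\,dS_{B_1}\ge A_1\ell^{-2}$. Since $\ell^2+\ell^{-2}\ge2$, Lemma~\ref{lem:bodies} yields $d(f,B_1)^2\le A-A_1$.
\end{proof}

\begin{example}
Let $K=[-\frac12,\frac12]^3$ and cut off one edge, taking $u=(e_1+e_2)/\sqrt2$ in \eqref{eq:cut}. Here $a_u(s)=2s$, so the deficit is at most $4s^2$. No face normal of the cube lies in $D(u,\pi/4)$, so Lemma~\ref{lem:gap}(ii) gives $d^2\ge s/5$. The square root in Theorem~\ref{thm:main}(b) therefore cannot be replaced by a higher power.

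If we instead rotate the cube about a coordinate axis by a small angle $t>0$, then $d^2\le4t^2$, while the deficit equals $2(\cos t+\sin t-1)\sim2t$. So for the cube, neither of $\Delta_K$ and $d^2$ is bounded by a multiple of the other.
\end{example}

\section{Conclusion}
We have compared the squared SRNF distance to a convex surface $\partial K$ with the Wulff deficit relative to $K$. The deficit dominates the squared distance exactly when a ball rolls freely in $K$, and the best constant is half the radius of that ball. If $K$ also slides freely in a ball, the two quantities are comparable on convex surfaces. Without any assumption on $K$, a small deficit still controls the fourth power of the distance.

\smallskip
\noindent\textbf{Open Questions and Future Work:} For $r(K)>0$ we have located $\sup\Lambda$ between $R(K)/2$ and $7(n-1)R(K)$, but we do not know its value, even for the ball in $\R^3$. We also do not know whether the bound $\sup\Lambda\ge R(K)/2$ persists when $r(K)=0$. Finally, for nonconvex planar curves the square root velocity distance can exceed the WFR distance, because reparametrizations of a circle preserve cyclic order. It would be interesting to know whether Theorem~\ref{thm:lower} holds for this larger distance with the same constant.

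\end{document}
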